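# A Short Proof of Sparsistency for Group-Sparse Learning of Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jalali, Ravikumar, Vasuki and Sanghavi (2011) state that node-wise $\ell_1/\ell_2$-regularized logistic regression recovers the graph of an incoherent $m$-ary pairwise model, with $p$ nodes and degree $d$, from $K(m-1)^2d^2\log((m-1)^2(p-1))$ samples. We prove this guarantee from one concentration bound and one elementary inequality for the softmax map. The proof needs no third derivatives, no preliminary consistency estimate and no incoherence of the sample Fisher matrix, and it drops one of the three assumptions. A few more lines give their theorem on higher-order models, with fewer samples.

Two clauses of the printed theorems are false and have to be amended. The regularization parameter needs an upper bound, and the threshold for detecting an edge needs, in the worst case, a factor of order $\sqrt d$. We give a counterexample to each printed clause.

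## 1 Introduction

**Structure learning by group-sparse regression.** In a discrete pairwise Markov random field, the law of one variable given the others is a multiclass logistic model with one block of coefficients per potential neighbor. Penalizing the Euclidean norms of the blocks sets some of them to zero, and the remaining blocks estimate the neighborhood. The main theorem of Jalali et al. [4, Theorem 1] gives conditions under which this estimate is correct.

**Our Results: Pairwise models.** That theorem cannot be proved exactly as printed, for two reasons.

1. It allows every regularization parameter $\lambda$ above a lower bound. Proposition 1 gives a four-node model in which an allowed $\lambda$ produces a false edge. We add the condition $\lambda\le\alpha C_{\min}/(15d)$, where $C_{\min}$ and $\alpha$ are the invertibility and incoherence constants.
2. It asserts that all edges of strength at least $10\lambda/C_{\min}$ are found. Proposition 2 shows that an edge of strength $\frac25\sqrt{d-1}\,\lambda/C_{\min}$ can be missed. We prove a threshold of at most $\frac32\sqrt d\,\lambda/C_{\min}$, which implies the printed one for $d\le44$.

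Both amendments have counterparts in the earlier analysis of Ising models by Ravikumar, Wainwright and Lafferty [8, Lemma 4 and Theorem 1]. Our Theorem 1 retains the rest of the statement in [4]: assumptions on the population only, the same lower bound on $\lambda$, the same sample size and form of error probability, uniqueness, and exclusion of all false edges. It does not need the boundedness assumption of [4].

The argument in [4, 8] first transfers three assumptions to sample matrices. It then localizes an oracle estimator near the truth and bounds a Taylor remainder by the square of the estimation error. We instead linearize the gradient with the *population* Fisher matrix, so that no random matrix is inverted. We bound the remainder of the gradient by the remainder of the loss, which optimality bounds *linearly* in the estimation error. The linearization error then satisfies a linear inequality in itself, and solving that inequality replaces the localization step.

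**Our Results: General models.** Higher-order factors add one term to the same inequality. This gives the second theorem of [4], with the same two amendments. For cliques of size $c$, the factor $d^{3c/2-1}$ in its sample size improves to $d^2$.

**Existing approaches.** We keep the oracle subproblem from Wainwright's primal-dual witness method [10]. The closest streamlined treatments we know are those of Lee, Sun and Taylor [5] and Li et al. [6]. Both use local smoothness of the Hessian and a separate consistency estimate. Both also place their hypotheses on the sample Hessian, so the transfer from the population would remain to be done here. Bach [1] treats binary logistic regression with a fixed design, through self-concordance and an analysis of Newton's method.

Two of our ingredients come from earlier work. Bach [2, Appendix B] bounds the remainder of a gradient by the remainder of the function in his study of stochastic gradient descent. Lemma 2 is a softmax version of that inequality, with a direct proof. For the linear Lasso, van de Geer and Bühlmann [9, Section 11.2] replace the Gram matrix in the optimality conditions by an approximation to it. Our contribution is to combine these ideas into the linear inequality that closes the proof.

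Wu, Sanghavi and Dimakis [11] avoid incoherence by thresholding a constrained estimate, so their result does not describe the support of the penalized solution. Bento and Montanari [3] show that regularized logistic regression can fail when incoherence is violated. Our counterexamples satisfy incoherence.

## 2 Problem Setup and Notation

**MRFs and their parameterization.** Let $G=(V,E)$ have $p\ge3$ nodes, and let $m\ge2$. We observe $n$ independent samples from the law

$$\mathbb P(x)\propto\exp\Big\{\sum_{C}\ \sum_{v\in\{1,\dots,m-1\}^{C}}\theta^*_{C;v}\,\mathcal I[x_C=v]\Big\},\qquad x\in\{1,\dots,m\}^V,$$

where $C$ ranges over cliques of $G$ of size at most $c$. The model is pairwise if $c=2$. Encode $x_t$ by the vector $y_t=(\mathcal I[x_t=j])_{j<m}$, whose Euclidean norm is at most one. Write $\mathbb E_n$ for the average over the sample.

Fix a node $r$. Let $S=\mathcal N(r)$ be its set of neighbors, $d_r=|S|$, and $S^c=V\setminus(S\cup\{r\})$.

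### 2.1 Pairwise Model Selection

The regression parameter $\theta=(\theta_t)_{t\ne r}$ has one $(m-1)\times(m-1)$ block for each other node. Its true value $\theta^*$ lists the pairwise parameters at $r$ and vanishes on $S^c$. Let $b\in\mathbb R^{m-1}$ be the node parameter at $r$, and put

$$\eta_\theta=b+\sum_{t\neq r}\theta_ty_t,\qquad A(\eta)=\log\Big(1+\sum_{j<m}e^{\eta_j}\Big),\qquad \ell(\theta)=\mathbb E_n\big[A(\eta_\theta)-\langle\eta_\theta,y_r\rangle\big].$$

The function $A$ is strictly convex, and $\ell\ge0$ is the negative conditional log-likelihood. The estimator minimizes

$$F(\theta)=\ell(\theta)+\lambda\sum_{t\ne r}\|\theta_t\|,\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The set $\widehat{\mathcal N}(r)$ indexes the nonzero blocks of the minimizer. As in program (6) of [4], only the edge parameters are optimized, and $b$ keeps its true value.

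### 2.2 Higher-order Model Selection

The same program (1) is used when $c>2$. For every $c$, the conditional mean and covariance of $y_r$ given the other variables are $\nabla A(\eta^*)$ and $\nabla^2A(\eta^*)$, where

$$\eta^*=\eta_{\theta^*}+h.$$

The vector $h=h(x_{\setminus r})$ collects the terms from cliques of size at least three that contain $r$. Let $\mu_r$ be the $\ell_1$ norm of their parameters, written $\|\bar\Theta^*_{P^c}\|_1$ in [4]. Then $\|h\|\le\mu_r$, and $h=0$ in a pairwise model.

### 2.3 Notation

We write $\|\theta\|_{1,2}=\sum_t\|\theta_t\|$ and $\|\theta\|_{\infty,2}=\max_t\|\theta_t\|$. These two norms are dual. If $z$ is supported on $S$, then

$$\|z\|_{1,2}\le\sqrt{d_r}\,\|z\|\le d_r\|z\|_{\infty,2}.\tag{2}$$

## 3 Pairwise Discrete Graphical Models

The score and the sample Fisher matrix have blocks

$$W_t=\mathbb E_n\big[(\nabla A(\eta^*)-y_r)y_t^{\top}\big],\qquad Q^n_{tu}=\mathbb E_n\big[\nabla^2A(\eta^*)\otimes y_ty_u^{\top}\big].$$

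Thus $(Q^nv)_t=\mathbb E_n[\nabla^2A(\eta^*)(\sum_uv_uy_u)y_t^\top]$ and $\mathbb EW=0$. The population Fisher matrix is $Q=\mathbb EQ^n$.

### 3.1 Assumptions

We use two of the assumptions of [4]. Both are void at an isolated node.

**(A1) Invertibility:** $\Lambda_{\min}(Q_{SS})\ge C_{\min}>0$.

**(A2) Incoherence:** $\|Q_{uS}Q_{SS}^{-1}\|\le(1-2\alpha)/\sqrt{d_r}$ for all $u\in S^c$, where $\alpha\in(0,\frac12)$.

Assumption (A2) enters only through its consequence

$$\|Q_{uS}Q_{SS}^{-1}z\|\le(1-2\alpha)\|z\|_{\infty,2}\qquad(u\in S^c).\tag{3}$$

Define $\kappa_r=\max\{\|Q_{SS}^{-1}z\|_{\infty,2}:\|z\|_{\infty,2}\le1\}$. By (A1) and (2), $\kappa_r\le\sqrt{d_r}/C_{\min}$.

The third assumption of [4], **(A3)**, says that the second-moment matrix of $(y_t)_{t\ne r}$ has eigenvalues at most $D_{\max}$. It is restrictive. The diagonal entries in (A1) force $\mathbb P(x_t=j)\ge C_{\min}$ for $t\in S$ and $j<m$. Hence, when $d_r\ge1$,

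$$C_{\min}\le1,\qquad D_{\max}\ge C_{\min},\qquad D_{\max}\ge\|\mathbb Ey_S\|^2\ge(m-1)d_rC_{\min}^2.\tag{4}$$

With fixed constants, (A1) and (A3) together therefore bound the degree.

The lower bound on $\lambda$ in [4] is

$$\lambda_0=\frac{8(2-\alpha)}{\alpha}\left(\sqrt{\frac{\log(p-1)}n}+\frac{m-1}{4\sqrt n}\right).$$

The following lemma is the only probabilistic step in the proofs of the theorems. It holds for every clique size.

**Lemma 1 (Concentration).** *Let $\lambda\ge\lambda_0$ and $\epsilon=\alpha\lambda/2$. With probability at least $1-4\exp(-\alpha^2\lambda^2n/216)$,*

$$\|W_t\|\le\epsilon\quad\text{and}\quad\|Q^n_{tu}-Q_{tu}\|\le\epsilon\qquad\text{for all }r\text{ and all }t,u\ne r.\tag{5}$$

*Proof.* The vectors $\nabla A(\eta^*)$ and $y_r$ are nonnegative and have norm at most one, and $\|\nabla^2A\|\le\operatorname{tr}\nabla^2A\le1$. So each quantity in (5) has the form $f=\|\mathbb E_nY-\mathbb EY\|$, with $\|Y\|\le\sqrt2$ and $\mathbb E\|Y\|^2\le1$. In particular $\mathbb Ef\le(\mathbb Ef^2)^{1/2}\le1/\sqrt n$.

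McDiarmid's inequality [7] states that $\mathbb P(f>\mathbb Ef+s)\le\exp(-2s^2/(nL^2))$ for $s>0$, provided that changing one of the $n$ independent samples changes $f$ by at most $L$. Here $L=2\sqrt2/n$, so $\mathbb P(f>\epsilon)\le e^{-z^2/4}$ with $z=\epsilon\sqrt n-1$.

Since $\alpha\lambda\sqrt n\ge12\sqrt{\log(p-1)}+3$, we have $z\ge6\sqrt{\log(p-1)}$ and $z\ge\alpha\lambda\sqrt n/6$. The number of quantities in (5) is $p^2(p-1)\le4(p-1)^3\le4e^{z^2/12}$. By the union bound, (5) fails with probability at most $4e^{-z^2/6}$. □

### 3.2 Main Theorem

**Theorem 1.** *Consider a pairwise model, and let $\lambda\ge\lambda_0$. With probability at least $1-4\exp(-\alpha^2\lambda^2n/216)$, the following hold simultaneously at all nodes $r$ that satisfy (A1), (A2) and*

$$15\,d_r\lambda\le\alpha C_{\min}.\tag{6}$$

*(a) The program (1) has a unique minimizer $\hat\theta$.*

*(b) We have $\widehat{\mathcal N}(r)\subseteq\mathcal N(r)$ and $\|\hat\theta-\theta^*\|_{\infty,2}\le(1+\alpha)\kappa_r\lambda$. Hence $\widehat{\mathcal N}(r)$ contains every neighbor $t$ with $\|\theta_t^*\|\ge\frac32\kappa_r\lambda$, and in particular every neighbor with $\|\theta_t^*\|\ge\frac32\sqrt{d_r}\,\lambda/C_{\min}$.*

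*For any $T\ge1$, condition (6) holds for all $\lambda\in[\lambda_0,T\lambda_0]$ as soon as*

$$n\ge K(m-1)^2d_r^2\log\big((m-1)^2(p-1)\big),\qquad K=\frac{10^5\,T^2}{\alpha^4C_{\min}^2}.\tag{7}$$

The proof uses one property of $A$. Write $B(\eta,a)=A(\eta+a)-A(\eta)-\langle\nabla A(\eta),a\rangle$, which is nonnegative by convexity.

**Lemma 2 (Softmax Remainder).** *For all $\eta,a\in\mathbb R^{m-1}$,*

$$\|\nabla A(\eta+a)-\nabla A(\eta)-\nabla^2A(\eta)a\|\le2B(\eta,a).$$

*Proof.* Set $\eta_m=a_m=0$ and $B=B(\eta,a)$. For $j\le m$, let $\pi_j=e^{\eta_j-A(\eta)}$ and $s_j=a_j-A(\eta+a)+A(\eta)$. Then $(\pi_j)$ and $(\pi_je^{s_j})$ are probability vectors, whose first $m-1$ entries form $\nabla A(\eta)$ and $\nabla A(\eta+a)$. Moreover,

$$\sum_{j\le m}\pi_js_j=-B,\qquad(\nabla^2A(\eta)a)_j=\pi_j\Big(a_j-\sum_i\pi_ia_i\Big)=\pi_j(s_j+B).$$

So the $j$th entry of the vector to be bounded is

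$$\pi_j(e^{s_j}-1-s_j)-\pi_jB.$$

This is a difference of two nonnegative terms, each of which sums to $B$ over $j\le m$. Even the $\ell_1$ norm is therefore at most $2B$. □

*Proof of Theorem 1.* Assume (5). Let $\hat\theta$ minimize $F$ among vectors supported on $S$. It exists because $\ell\ge0$ and the penalty is coercive. Put $\Delta=\hat\theta-\theta^*$ and $g=\nabla\ell(\hat\theta)$. First-order optimality gives

$$\|g_t\|\le\lambda,\qquad\langle g_t,\hat\theta_t\rangle=-\lambda\|\hat\theta_t\|\qquad(t\in S).\tag{8}$$

**The linearization error.** We claim that $\rho:=\|g-Q\Delta\|_{\infty,2}$ is at most $\alpha\lambda$. Apply Lemma 2 to each sample with $\eta=\eta^*$ and $a=\sum_u\Delta_uy_u$. Multiplying the remainder by $y_t^\top$ and averaging gives

$$\|g-W-Q^n\Delta\|_{\infty,2}\le2\,\mathbb E_nB(\eta^*,a)=2\big[\ell(\hat\theta)-\ell(\theta^*)-\langle W,\Delta\rangle\big]\le2(\lambda+\epsilon)\|\Delta\|_{1,2}.\tag{9}$$

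The last step uses $F(\hat\theta)\le F(\theta^*)$ and (5). Also by (5), $\|W+(Q^n-Q)\Delta\|_{\infty,2}\le\epsilon+\epsilon\|\Delta\|_{1,2}$. Since $\epsilon=\alpha\lambda/2\le\lambda/4$, adding the two bounds yields

$$\rho\le0.7\,\alpha\lambda+3\lambda\|\Delta\|_{1,2}.\tag{10}$$

(The constant $0.5$ would do here. The slack is used in Section 4.)

By (8), $\|Q_{SS}\Delta_S\|_{\infty,2}\le\lambda+\rho$. So (A1) and (2) give $\|\Delta\|_{1,2}\le d_r(\lambda+\rho)/C_{\min}$. Substituting in (10) and using (6),

$$\rho\le0.7\,\alpha\lambda+\frac\alpha5(\lambda+\rho)\le0.9\,\alpha\lambda+0.1\,\rho.$$

Therefore

$$\rho\le\alpha\lambda,\qquad\|Q_{SS}\Delta_S\|_{\infty,2}\le(1+\alpha)\lambda.\tag{11}$$

**Part (a).** For $u\in S^c$, (3) and (11) give

$$\|g_u\|\le\rho+\|Q_{uS}Q_{SS}^{-1}(Q_{SS}\Delta_S)\|\le\alpha\lambda+(1-2\alpha)(1+\alpha)\lambda=(1-2\alpha^2)\lambda.$$

By convexity of $\ell$ and (8), every $\theta$ then satisfies

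$$F(\theta)-F(\hat\theta)\ge\langle g,\theta\rangle+\lambda\|\theta\|_{1,2}\ge2\alpha^2\lambda\|\theta_{S^c}\|_{1,2}.$$

So $\hat\theta$ is a global minimizer, and all global minimizers are supported on $S$.

Suppose that two minimizers differ by $v\ne0$. By (A1), (2), (5) and (6), $\langle v,Q^nv\rangle\ge(C_{\min}-d_r\epsilon)\|v\|^2>0$. Hence $\sum_tv_ty_t\ne0$ for some sample. As $A$ is strictly convex, $F$ is strictly smaller at the midpoint of the two minimizers, a contradiction.

**Part (b).** The unique minimizer is supported on $S$. The bound $\|\Delta\|_{\infty,2}\le(1+\alpha)\kappa_r\lambda$ follows from (11) and the definition of $\kappa_r$.

**Sample size.** Let $M=\log((m-1)^2(p-1))$. Since $M\ge\log2$, we have $\lambda_0\le21(m-1)\sqrt{M/n}/\alpha$. Under (7), it follows that $15d_rT\lambda_0\le315\,T/(\alpha\sqrt K)\le\alpha C_{\min}$. □

The covariates entered the proof only through $\|y_t\|\le1$, so it also applies to covariates with values $\pm1$. In that case (3) is the population incoherence condition of [8]. Up to the constants in the choice of $\lambda$, we obtain their conclusion from order $d^2\log p$ samples instead of $d^3\log p$.

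## 4 Higher-Order Discrete Graphical Models

We now allow $h\ne0$. The definitions of $W$, $Q^n$ and $Q$ are unchanged. Thus $Q$ is the Fisher matrix of the true conditional law in the pairwise coordinates, which is how we read the blocks indexed by $S_r$ and $S_r^c$ in [4, Section 4.1].

### 4.1 Assumptions

With $\gamma=D_{\max}\mu_r/C_{\min}$, the assumptions of [4] are a hierarchical structure and the following.

**(C0) Mismatch:** $\gamma\le\big(\frac{\alpha}{2-\alpha}\big)^2\frac{C_{\min}}{100\sqrt2\,(m-1)d_r}$.

**(C1) Invertibility:** (A1) with $(1+\gamma)C_{\min}$ in place of $C_{\min}$.

**(C2) Incoherence:** (A2) with $\tau=\frac{\alpha+\gamma(\sqrt{d_r}+1)}{1+\gamma}\ge\alpha$ in place of $\alpha$.

**(C3) Boundedness:** (A3) with the higher-order indicators included.

Conditions (C1) and (C2) imply (A1) and (A2). We use (C0) and (C3) only to check that admissible values of $\lambda$ exist. The hierarchical structure serves only to make the pairwise block of every edge nonzero.

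### 4.2 Main Theorem

**Theorem 2.** *Consider a model with cliques of size at most $c$, where $c\ge2$, and let $\lambda\ge\lambda_0$. With probability at least $1-4\exp(-\alpha^2\lambda^2n/216)$, conclusions (a) and (b) of Theorem 1 hold simultaneously at all nodes $r$ that satisfy (A1), (A2) and*

$$\lambda\ge\lambda_0+\frac{2(2-\alpha)}{\alpha}\mu_r,\qquad15\,d_r\lambda\le\alpha C_{\min}.\tag{12}$$

*If (C0), (C3) and (7) with $T=2$ also hold, then equality in the first condition of (12) implies the second.*

The lower bound in (12) is that of [4, Theorem 2]. The probability is at least as strong as the one stated there, which has $(\lambda-2\mu_r)^2$ in place of $\lambda^2$. The sample size required there, $n\ge K(m-1)^2d_r^{3c/2-1}\log((m-1)^c(p-1)^{c-1})$, implies (7).

*Proof.* We may assume $\mu_r>0$, so that $d_r\ge1$. Then (12) and $C_{\min}\le1$ give $\mu_r\le\alpha\lambda/3\le1/5$. The proof of Theorem 1 used $h=0$ only in (9), so it suffices to recover (10).

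The $j$th row of $\nabla^2A$ has absolute sum at most $2\pi_j(1-\pi_j)\le\frac12$, so $\nabla^2A\preceq\frac12I$ everywhere. Therefore $\|\nabla^2A(\eta^*)h\|\le\mu_r/2$ and $B(\eta^*,-h)\le\mu_r^2/4$. Apply Lemma 2 with $a=\sum_u\Delta_uy_u-h$ to get

$$\|g-W-Q^n\Delta\|_{\infty,2}\le\frac{\mu_r}2+2\,\mathbb E_nB(\eta^*,a).$$

Expanding the definitions shows that

$$\mathbb E_nB(\eta^*,a)=\ell(\hat\theta)-\ell(\theta^*)-\langle W,\Delta\rangle+\mathbb E_nB(\eta^*,-h).$$

The final bound in (9) thus increases by at most $(\mu_r+\mu_r^2)/2\le0.6\,\mu_r\le0.2\,\alpha\lambda$. This is the slack left in (10), so (a) and (b) follow.

For the last assertion, (4) gives $\mu_r\le\gamma$, and then (C0) gives $\frac{2(2-\alpha)}\alpha\mu_r\le\alpha C_{\min}/(100d_r)$. Condition (7) with $T=2$ gives $\lambda_0\le\alpha C_{\min}/(30d_r)$. The sum of these two bounds is less than $\alpha C_{\min}/(15d_r)$. □

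## 5 Counterexamples

In each example the model and $\lambda>0$ are fixed while $n\to\infty$. The lower bounds on $\lambda$ and $n$ in [4, Theorem 1] then eventually hold, and the success probability asserted there tends to one.

We take $m=2$, so that $y_t\in\{0,1\}$ and $Q_{tu}=\mathbb E[A''(\eta^*)y_ty_u]$. Assumption (A3) holds with $D_{\max}=p$. At a node whose only neighbor is $t$, the quantity $\eta^*$ depends on $y_t$ alone, so

$$Q_{ut}/Q_{tt}=\mathbb P(y_u=1\mid y_t=1).\tag{13}$$

**Proposition 1 (An upper bound on $\lambda$ is needed).** *There are a four-node pairwise model satisfying (A1)–(A3) at every node, and a value $\lambda>0$, such that with probability tending to one every minimizer of (1) at one of the nodes contains a false edge.*

*Proof.* On the nodes $r,1,2,u$, take

$$\mathbb P(y)\propto3^{\,y_r(y_1+y_2-3)}\,(17/3)^{y_u}.$$

The graph consists of the path $1-r-2$ and the isolated node $u$, with $\mathbb Ey_u=17/20$. Given $s=y_1+y_2$, the odds of $y_r=1$ are $o_s=3^{s-3}$. Also $\mathbb P(y_1,y_2)=(1+o_s)/Z$, with $Z=124/27$. At the node $r$ this gives

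$$Q_{SS}=\frac1{20Z}\begin{pmatrix}7&5\\5&7\end{pmatrix},\qquad Q_{uS}=\frac{17}{20}\cdot\frac{1}{20Z}\,(7,7),\qquad Q_{uS}Q_{SS}^{-1}=\frac{119}{240}\,(1,1).$$

So (A2) holds at $r$ with $\alpha=1/240$. It also holds at the nodes $1$ and $2$, where the ratios (13) are $3/4$ and $17/20$. Each matrix $Q_{SS}$ is positive definite, so (A1) holds for some $C_{\min}>0$.

For the regression at $r$,

$$\mathbb P(y_1,y_2)\big(A'(\eta^*)-A'(b)\big)=\frac{o_s-o_0}{(1+o_0)Z}.$$

For $s=0,1,2$ this equals $0,\omega,4\omega$, where $\omega=27/1736$. In the coordinates $1,2,u$ we obtain $\mathbb E\nabla\ell(0)=-\omega\,(5,\,5,\,5.1)$.

Take $\lambda=5.05\,\omega$. By the law of large numbers, with probability tending to one,

$$\max\{|\nabla_1\ell(0)|,|\nabla_2\ell(0)|\}<\lambda<|\nabla_u\ell(0)|.$$

On this event $0$ minimizes $F$ on $\{\theta_u=0\}$ but is not a global minimizer. Every global minimizer therefore has $\theta_u\ne0$. □

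This shows that some upper bound on $\lambda$ is necessary. We do not claim that (6) is the weakest possible one.

**Proposition 2 (The factor $\sqrt d$ is needed).** *For every integer $N\ge6$ there are a pairwise model of maximum degree $d=N^2+1$ and a value $\lambda>0$, satisfying (A1)–(A3) and (6) at every node, with the following property. With probability tending to one, the regression at one of the nodes misses an edge of strength $\frac25N\lambda/C_{\min}$.*

For $N=25$ this strength is the printed threshold $10\lambda/C_{\min}$.

*Proof.* Take a star with center $r$ and leaves $0,1,\dots,N^2$. Put $\delta=1/N$, and define vectors indexed by the leaves:

$$q=(1-\delta,\delta,\dots,\delta),\qquad v=(N,-1,\dots,-1).$$

Let $\mathbb P_0$ be the product law with $\mathbb E_0y_r=\frac12$ and leaf means $q$. For $\beta>0$, let

$$\mathbb P_\beta(y)\propto\mathbb P_0(y)\exp\Big(\beta y_r\sum_tv_ty_t\Big).$$

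At $\beta=0$, the Fisher matrix of the center is $Q^0=\frac14\big(\delta(1-\delta)I+qq^\top\big)$. At each leaf, $Q_{rr}=\delta(1-\delta)/2$ and the ratios (13) are at most $1-\delta$. The center has no non-neighbors. By continuity, for all small $\beta>0$, (A1) and (A2) hold at every node with $C_{\min}=\delta/5$ and $\alpha=\delta/3$.

Since $\langle q,v\rangle=-1$, we have $Q^0v=-\frac14\delta(2-\delta)\,(0,1,\dots,1)$. For the regression at the center, $b=0$ and $\theta^*=\beta v$, so

$$\mathbb E_\beta\nabla\ell(0)=-\beta Q^0v+O(\beta^2).$$

Set $\lambda=\beta\delta/2$, and fix $\beta$ small enough that (6) holds and $\|\mathbb E_\beta\nabla\ell(0)\|_\infty<\lambda$. With probability tending to one, $\|\nabla\ell(0)\|_\infty<\lambda$, and then $0$ is the unique minimizer of (1). Yet the edge to the leaf $0$ has strength $\beta N=\frac25N\lambda/C_{\min}$. □

Both examples have $\mu_r=0$. After slightly decreasing $\alpha$ and $C_{\min}$ in the first, and taking $N>25$ in the second, they rest on strict inequalities. Their node parameters can then be perturbed to be nonzero, which makes the models hierarchical. The two amendments are therefore needed in [4, Theorem 2] as well.
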